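\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[sc]{titlesec}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LD}{\mathcal{D}_{\textnormal{LD}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Conjugate Gradient Convergence via the Bregman Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many conjugate gradient iterations are guaranteed by a bound on
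the divergence between a preconditioner and the system matrix. Our setting covers
every divergence obtained by summing a convex function of the logarithms of the
generalised eigenvalues. We prove that the classical Chebyshev estimate remains
true when the condition number is replaced by that of an arcsine distribution with
the same divergence per iteration. For each such divergence and each tolerance
$\varepsilon$, the resulting iteration count is optimal up to a factor
$1-1/\log(1/\varepsilon)$ and two iterations. For the Bregman log determinant
divergence we find the worst-case energy error exactly, for both orders of its
arguments. The order matters: a large divergence $\delta$ permits about
$\delta/\log\delta$ iterations in one case and $\delta/\log 2$ in the other. As an
application, we bound the expected number of iterations for a randomised Nystr\"om
preconditioner of any size.
\end{abstract}

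\section{Introduction}

We consider the preconditioned conjugate gradient method (PCG) for $Sx=b$, where
$S$ and the preconditioner $P$ are Hermitian positive definite matrices of order
$n$. Bock and Andersen \cite{BA} propose to choose $P$ by minimising the Bregman
log determinant divergence
\[
\LD(P,S)=\Tr(PS^{-1})-\log\det(PS^{-1})-n .
\]
For $S=Q(I+G)Q^*$ with $G$ positive semidefinite, they show that the best
positive semidefinite correction of $QQ^*$ of rank $r$ gives
\begin{equation}\label{eq:scaled}
\widehat S_r=Q(I+G_r)Q^*,
\end{equation}
where $G_r$ is a truncated SVD of $G$. In their experiments a smaller divergence
usually comes with fewer iterations. Their convergence bounds, however, are stated
in terms of the eigenvalues and the condition number, and the value of the
divergence plays no part in them. This suggests the following question.
\begin{quote}
\emph{If we know only that the divergence between $P$ and $S$ is at most $\delta$,
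how many iterations can PCG need, and how does this depend on which divergence was
chosen?}
\end{quote}

Our main contribution is an answer for a large class of divergences at once. The
class contains $\LD(P,S)$, $\LD(S,P)$, their sum, the squared affine-invariant
distance, and the constraints $P\preceq S$ and ``condition number at most
$\kappa$''. Section \ref{sec:model} studies a model problem on which PCG is slow
although the divergence is small. In Section \ref{sec:main} we prove that no
problem is much worse. Theorem \ref{thm:main} says that slow convergence forces
the logarithms of the generalised eigenvalues to be at least as spread out as
those of an arcsine distribution. Theorem \ref{thm:count} turns this into nearly
matching upper and lower bounds on the number of iterations. Section
\ref{sec:exact} closes the remaining gap for the log determinant divergence. For
example, with $\delta=1000$ and tolerance $10^{-7}$, the worst case is $394$
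iterations if $\LD(P,S)\le\delta$ and $1465$ if $\LD(S,P)\le\delta$. Section
\ref{sec:rand} applies the results to \eqref{eq:scaled} and to its randomised
variant, and Section \ref{sec:summary} concludes.

\subsection{Related Work}

The closest earlier work is that of Kaporin \cite{Kap}. His condition number
$K=(\Tr(P^{-1}S)/n)^n/\det(P^{-1}S)$ satisfies $\log K=\min_{c>0}\LD(S,cP)$, a
link studied in \cite{BA2}. He proved that $k$ steps of PCG reduce the
$P^{-1}$-norm of the residual by a factor at most $(K^{1/k}-1)^{k/2}$. Axelsson
and Kaporin \cite{AK} gave energy norm versions with larger constants; see
\cite{KW} for a recent use. Note that $K$ corresponds to the order of arguments
opposite to the one in \cite{BA}. The order in \cite{BA} is that of the potential
which Byrd and Nocedal \cite{BN} introduced for the BFGS method, and which yields
non-asymptotic rates \cite{JJM}. Since BFGS with exact line searches reproduces
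PCG \cite{Naz}, the \emph{upper} bound in Theorem \ref{thm:exact}(a) can be
extracted from that analysis, and we claim only its exactness. Other bounds use
Schatten norms \cite{Win} or the trace \cite{SW}, and each comes with its own
construction of polynomials. Beckermann and Kuijlaars \cite{BK} use potential
theory to treat a \emph{given} limiting eigenvalue distribution. We know of no
earlier result that identifies the worst spectrum for a whole class of
divergences, nor of an exact energy norm bound in terms of $K$.

Several of our tools are borrowed. The measure attached to a residual polynomial
in Section \ref{sec:main} is standard in approximation theory \cite{CSZ}. Lemma
\ref{lem:compare} is a logarithmic counterpart of an inequality of Baernstein,
Laugesen and Pritsker \cite{BLP}, who showed that an interval minimises convex
moments of the equilibrium measure among real sets with given capacity and
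centroid. Our proof follows the idea of Baernstein's star function. That error and
residual norms of the conjugate gradient method can be prescribed is known from
\cite{HS,Meu}. Section \ref{sec:rand} relies on the sketching analysis of
\cite{HMT}.

\subsection{Notation \& Preliminaries}

Arithmetic is exact throughout, and $\log$ is the natural logarithm. Eigenvalues
$\lambda_i$ and singular values $\sigma_i$ are in decreasing order. We write
$\|v\|_S^2=v^*Sv$ and $t_+=\max(t,0)$, and $e_0,e_1,\ldots$ are the coordinate
vectors. For PCG iterates $x_k$ with $x_0\ne x$, let
$\Err_k=\|x-x_k\|_S/\|x-x_0\|_S$. If $\Sigma$ is the set of distinct eigenvalues
of $P^{-1}S$, then \cite{Gre}
\begin{equation}\label{eq:minimax}
\Err_k\le\min_{\deg q\le k,\ q(0)=1}\ \max_{\lambda\in\Sigma}|q(\lambda)| .
\end{equation}

\begin{definition}
A function $\varphi:(0,\infty)\to[0,\infty]$ is \emph{admissible} if
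$\varphi(1)=0$ and $t\mapsto\varphi(e^t)$ is convex and lower semicontinuous. The
associated divergence is
\[
\D_\varphi(P,S)=\sum_{i=1}^n\varphi\bigl(\lambda_i(P^{-1}S)\bigr).
\]
\end{definition}

The choice $\varphi(\lambda)=1/\lambda+\log\lambda-1$ gives $\LD(P,S)$, and
$\varphi(\lambda)=\lambda-\log\lambda-1$ gives $\LD(S,P)$. Setting
$\varphi=\infty$ on $(0,1)$ imposes $P\preceq S$. An admissible function is
nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Moreover,
$\varphi(e^t)$ is an increasing limit of nonnegative piecewise linear convex
functions of $t$.

\begin{definition}
For $c>0$ and $0<\rho<1$, let $\nu_{c,\rho}$ be the distribution of
\[
c\,|1-\rho e^{i\theta}|^2=c\,(1+\rho^2-2\rho\cos\theta),
\]
with $\theta$ uniform on $(0,\pi)$. The \emph{profile} of $\varphi$ is
\[
\Phi(\rho)=\inf_{c>0}\int\varphi\dd\nu_{c,\rho}.
\]
\end{definition}

The measure $\nu_{c,\rho}$ is the arcsine distribution on
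$[c(1-\rho)^2,c(1+\rho)^2]$. If $\kappa$ is the ratio of these endpoints, then
$\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the usual Chebyshev factor. We have
\begin{equation}\label{eq:moments}
\int\log\lambda\dd\nu_{c,\rho}=\log c,\qquad
\int\lambda\dd\nu_{c,\rho}=c(1+\rho^2),\qquad
\int\lambda^{-1}\dd\nu_{c,\rho}=\frac1{c(1-\rho^2)}.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\varphi$ be admissible.
\begin{enumerate}
\item[(i)] Let $\mu,\nu$ be positive measures with compact support in
$(0,\infty)$, equal mass, and equal integrals of $\log\lambda$. Define
\[
W(t)=\int(t-\log\lambda)_+\dd(\mu-\nu)=\int(\log\lambda-t)_+\dd(\mu-\nu).
\]
If $W\ge0$ on $\mathbb R$, then $\int\varphi\dd\mu\ge\int\varphi\dd\nu$.
\item[(ii)] The integral $\int\varphi\dd\nu_{c,\rho}$ is nondecreasing in $\rho$,
and hence so is $\Phi$. The infimum defining $\Phi$ is attained.
\end{enumerate}
\end{lemma}
\begin{proof}
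A piecewise linear convex function is an affine function plus a positive
combination of hinge functions. Monotone convergence then gives (i).

For such a function $\psi$, the map $z\mapsto\psi(\log c+\log|1-z|^2)$ is
subharmonic in the unit disc, so its mean over $|z|=\rho$ is nondecreasing in
$\rho$. This property passes to increasing limits. If $\varphi$ vanishes on
$(0,1]$ or on $[1,\infty)$, the integral is zero for a suitable $c$. Otherwise it
tends to infinity as $c\to0$ and as $c\to\infty$, and it is lower semicontinuous
in $c$ by Fatou's lemma. In both cases the infimum is attained.
\end{proof}

\section{A Model Problem}\label{sec:model}

In this section, we develop some intuition from a bidiagonal example, which will
also supply our lower bounds. Let $J$ be the $m\times m$ matrix with ones on the
subdiagonal and zeros elsewhere, and put
\[
C=I-\rho J,\qquad M=CC^* .
\]

\begin{proposition}\label{prop:model}
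Let $P=I$, $S=cM$, $b=e_0$ and $x_0=0$. Then
\[
\Err_k^2=\frac{\rho^{2k}-\rho^{2m}}{1-\rho^{2m}}\quad(0\le k\le m),
\qquad
\D_\varphi(P,S)\le m\int\varphi\dd\nu_{c,\rho}
\]
for every admissible $\varphi$.
\end{proposition}
\begin{proof}
The errors $\Err_k$ do not depend on $c$, so take $c=1$. The $k$th Krylov space is
spanned by $e_0,\ldots,e_{k-1}$, and $C^*$ maps it onto itself. Since
$\|x-v\|_M=\|C^{-1}e_0-C^*v\|_2$ and
$C^{-1}e_0=(1,\rho,\ldots,\rho^{m-1})^\top$, we obtain
$\|x-x_k\|_M^2=\sum_{j=k}^{m-1}\rho^{2j}$. This proves the first claim.

For the second, let $C(z)=I-\rho(J+z\,e_0e_{m-1}^*)$ and fix $t\in\mathbb R$. In
terms of exterior powers,
\[
f(z):=\sum_{i=1}^m\bigl(\log(c\,\sigma_i(C(z))^2)-t\bigr)_+
=\max_{0\le j\le m}\Bigl(2\log\bigl\|{\textstyle\bigwedge^j}C(z)\bigr\|_2
+j(\log c-t)\Bigr).
\]
The logarithm of the norm of a holomorphic matrix function is subharmonic, so $f$
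is subharmonic. For $|z|=1$, the matrix $J+z\,e_0e_{m-1}^*$ is unitary and its
eigenvalues are the $m$th roots $\omega$ of $z$. The singular values of $C(z)$ are
then $|1-\rho\omega|$. Comparing $f(0)$ with the mean of $f$ over the unit circle
gives
\[
\sum_{i=1}^m\bigl(\log\lambda_i(cM)-t\bigr)_+
\le m\int(\log\lambda-t)_+\dd\nu_{c,\rho}.
\]
Also $\log\det(cM)=m\log c$. By \eqref{eq:moments}, Lemma \ref{lem:basic}(i)
applies to $m\nu_{c,\rho}$ and the eigenvalue counting measure of $cM$.
\end{proof}

Thus a divergence of $m\Phi(\rho)$ is enough to hold PCG to the rate $\rho$ for
almost $m$ steps. We may think of $\Phi(\rho)$ as the amount of divergence spent
in each such step. The next section shows that no spectrum can do this for
substantially less.

\section{Convergence Bounds via Divergences}\label{sec:main}

In this section, we prove our main result. It rests on a comparison principle for
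the logarithmic potential
\[
V_\mu(z)=\int\log|1-z/\lambda|\dd\mu(\lambda),\qquad z\in\mathbb C.
\]

\begin{lemma}\label{lem:compare}
Let $\mu,\nu$ be probability measures with compact support in $(0,\infty)$,
continuous potentials, and equal integrals of $\log\lambda$. Suppose that $\nu$ is
supported in a compact interval $\mathcal I\subset(0,\infty)$ and that
$V_\mu\ge V_\nu$ on $\mathcal I$. Then $\int\varphi\dd\mu\ge\int\varphi\dd\nu$ for
every admissible $\varphi$.
\end{lemma}
\begin{proof}
It suffices to show that the function $W$ of Lemma \ref{lem:basic} is nonnegative.
It is continuous and has compact support. If $e^t$ lies to the left of
$\mathcal I$, then $\nu$ does not contribute to the first expression for $W(t)$.
If $e^t$ lies to the right, it does not contribute to the second. Hence $W(t)\ge0$
for $e^t\notin\mathcal I$. Suppose, for a contradiction, that $W$ attains a
negative minimum at $t_0$. Then $e^{t_0}\in\mathcal I$.

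Let $u=V_\mu-V_\nu$. This function is continuous on $\mathbb C$, harmonic off the
positive real axis, and symmetric under conjugation. It vanishes at $0$. It also
tends to $0$ at infinity, because the integrals of $\log\lambda$ agree. On the
strip $\mathbb R\times[0,\pi]$ define
\[
H(t,\theta)=\int_\theta^\pi u(e^{t+i\vartheta})\dd\vartheta-(\pi-\theta)W(t_0).
\]
Regard $u$ as a function of $(t,\theta)$. We have $u_{tt}=-u_{\theta\theta}$, and
$u_\theta(t,\pi)=0$ by symmetry. In the interior of the strip, therefore,
\[
H_{tt}+H_{\theta\theta}
=-\bigl(u_\theta(t,\pi)-u_\theta(t,\theta)\bigr)-u_\theta(t,\theta)=0 .
\]
Jensen's formula gives
$\int_0^\pi\log|1-e^{t+i\vartheta}/\lambda|\dd\vartheta=\pi(t-\log\lambda)_+$, so
\[
H(t,0)=\pi\bigl(W(t)-W(t_0)\bigr)\ge0 .
\]
Furthermore, $H(t,\pi)=0$, and $H(t,\theta)\to(\pi-\theta)|W(t_0)|\ge0$ uniformly
in $\theta$ as $|t|\to\infty$. By the minimum principle, $H\ge0$ on the strip.
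Since $H(t_0,0)=0$, it follows that
\[
0\le\lim_{\theta\downarrow0}\frac{H(t_0,\theta)}{\theta}=-u(e^{t_0})+W(t_0).
\]
Hence $u(e^{t_0})\le W(t_0)<0$, which contradicts $u\ge0$ on $\mathcal I$.
\end{proof}

\begin{theorem}[Chebyshev bound for divergences]\label{thm:main}
Let $k\ge1$ and $0<\rho<1$, and suppose that
\[
\Err_k\ge\frac{2\rho^k}{1+\rho^{2k}} .
\]
Then there is a $c>0$ such that, for every admissible $\varphi$,
\[
\D_\varphi(P,S)\ge k\int\varphi\dd\nu_{c,\rho}\ge k\,\Phi(\rho).
\]
\end{theorem}
\begin{proof}
We construct a measure $\mu$ that can be compared both with the spectrum and with
an arcsine distribution.

Let $\alpha$ be the minimum in \eqref{eq:minimax} and let $q_\star$ be a
minimiser. Since $\alpha>0$, the set $\Sigma$ has at least $k+1$ elements. The
functions $\lambda,\ldots,\lambda^k$ form a Haar system on $(0,\infty)$. By the
alternation theorem, there are points $\xi_0<\cdots<\xi_k$ in $\Sigma$ at which
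$q_\star$ takes the values $\pm\alpha$ with alternating signs. So $q_\star$ has
degree $k$ and all its zeros lie in $(\xi_0,\xi_k)$, which implies
$\alpha=q_\star(\xi_0)<1$. Write $1/\alpha=\cosh(k\eta)$ with $\eta>0$, and let
$\tilde\rho=e^{-\eta}$. The hypothesis and \eqref{eq:minimax} give
$\tilde\rho\ge\rho$.

Put $q=q_\star/\alpha$. For $0<\theta<\pi$, the equation $q(y)=\cos\theta$ has a
solution $y_j(\theta)$ in each interval $(\xi_{j-1},\xi_j)$, $j=1,\ldots,k$, and
it has no others. Let $\mu$ be the distribution of $y_j(\theta)$ when $j$ and
$\theta$ are independent and uniform.

We first compare $\mu$ with the spectrum. The monotonicity of $\varphi$ on either
side of $1$ gives
\[
\varphi(y_j(\theta))\le
\begin{cases}
\varphi(\xi_{j-1}) & \text{if }\xi_j\le1,\\
\varphi(\xi_j) & \text{if }\xi_{j-1}\ge1,\\
\varphi(\xi_{j-1})+\varphi(\xi_j) & \text{otherwise.}
\end{cases}
\]
When we sum over $j$, each point $\xi_i$ appears at most once on the right. Hence
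\begin{equation}\label{eq:spectrum}
k\int\varphi\dd\mu\le\sum_{i=0}^k\varphi(\xi_i)\le\D_\varphi(P,S).
\end{equation}

Next we compute the potential of $\mu$. The function
\[
\gamma(w)=\frac1\pi\int_0^\pi\log|2w-2\cos\theta|\dd\theta
=\log\bigl|w+\sqrt{w^2-1}\bigr|
\]
is the Green function of $[-1,1]$. It is continuous and nonnegative on
$\mathbb C$, it vanishes on $[-1,1]$, and $\gamma(\cosh a)=a$ for $a\ge0$. We have
\[
\prod_{j=1}^k\Bigl(1-\frac z{y_j(\theta)}\Bigr)
=\frac{q(z)-\cos\theta}{q(0)-\cos\theta},\qquad q(0)=\cosh(k\eta).
\]
Taking logarithms of the moduli and averaging over $\theta$ yields
\[
V_\mu(z)=\frac{\gamma(q(z))}k-\eta\ge-\eta .
\]

Finally, define $c$ by $\log c=\int\log\lambda\dd\mu$, and let
$\nu=\nu_{c,\tilde\rho}$. The linear polynomial
$\ell(z)=(1+\tilde\rho^2-z/c)/(2\tilde\rho)$ satisfies $\ell(0)=\cosh\eta$. The
same computation, with $\ell$ in place of $q$, gives
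$V_\nu(z)=\gamma(\ell(z))-\eta$. Thus $V_\nu=-\eta\le V_\mu$ on the interval that
supports $\nu$. By \eqref{eq:moments}, Lemma \ref{lem:compare} applies. Together
with Lemma \ref{lem:basic}(ii), it shows that
\[
\int\varphi\dd\mu\ge\int\varphi\dd\nu_{c,\tilde\rho}
\ge\int\varphi\dd\nu_{c,\rho}.
\]
The result now follows from \eqref{eq:spectrum}.
\end{proof}

If $\varphi$ is zero on $[1,\kappa]$ and infinite elsewhere, Theorem
\ref{thm:main} is the classical bound in terms of the condition number. In
general, it gives $\Err_k<2\rho^k$ whenever $\Phi(\rho)>\D_\varphi(P,S)/k$. The
permitted $\rho$ decreases as $k$ grows, so the same statement also describes
superlinear convergence.

\begin{remark}
The proof uses only the right-hand side of \eqref{eq:minimax}, so multiple
eigenvalues need only be counted once. The $j$ largest eigenvalues may also be
left out at the price of $j$ further steps, because the factors
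$1-\lambda/\lambda_i$ that remove them have modulus at most one on the rest of the
spectrum.
\end{remark}

We now show that Theorem \ref{thm:main} is nearly sharp for each $\varphi$
separately. Let $N_\varphi(\delta,\varepsilon)$ be the least $k$ such that
$\Err_k\le\varepsilon$ for all problems, of any order, with
$\D_\varphi(P,S)\le\delta$. Put
\begin{equation}\label{eq:Nbar}
L=\arcosh(1/\varepsilon)\ge\log(1/\varepsilon),\qquad
\overline N_\varphi(\delta,\varepsilon)
=\sup\bigl\{t>0:\ t\,\Phi(e^{-L/t})\le\delta\bigr\},
\end{equation}
with $\sup\emptyset=0$. By Lemma \ref{lem:basic}, $t\,\Phi(e^{-L/t})$ is
nondecreasing in $t$.

\begin{theorem}[Worst-case iteration count]\label{thm:count}
For every admissible $\varphi$, every $\delta>0$ and every $0<\varepsilon\le1/2$,
\[
\Bigl(1-\frac1L\Bigr)\bigl(\overline N_\varphi(\delta,\varepsilon)-1\bigr)
\le N_\varphi(\delta,\varepsilon)
\le\overline N_\varphi(\delta,\varepsilon)+1 .
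\]
\end{theorem}
\begin{proof}
Let $k>\overline N_\varphi$ be an integer and let $\rho=e^{-L/k}$. Then
$2\rho^k/(1+\rho^{2k})=\varepsilon$ and $k\Phi(\rho)>\delta$. Theorem
\ref{thm:main} gives $\Err_k<\varepsilon$, which proves the upper bound.

For the lower bound, note that $L>1$, so we may assume $\overline N_\varphi>1$.
Take any positive integer $m<\overline N_\varphi$ and let $\rho=e^{-L/m}$. Choose
$c$ to attain $\Phi(\rho)$. The problem in Proposition \ref{prop:model} then has
divergence at most $m\Phi(\rho)\le\delta$. For $k\le(1-1/L)m$, its error satisfies
\[
\Err_k^2\ge\rho^{2k}-\rho^{2m}\ge(e^2-1)e^{-2L}>4e^{-2L}>\varepsilon^2 .
\]
Hence $N_\varphi>(1-1/L)m$. Taking $m$ as large as possible completes the proof.
\end{proof}

For $\varepsilon=10^{-7}$, the tolerance in the synthetic experiments of
\cite{BA}, the two bounds differ by about six per cent and two iterations.

\subsection{Choice of Divergence}

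Table \ref{tab} lists several profiles. All but one follow from
\eqref{eq:moments} by minimising over $c$. Under the constraint $P\preceq S$, the
best choice is the smallest feasible one, $c=(1-\rho)^{-2}$. The fourth row
follows from Parseval's identity and the expansion
$\log|1-\rho e^{i\theta}|^2=-2\sum_{j\ge1}\rho^j\cos(j\theta)/j$. The last column
is obtained by substituting $1-\rho\sim L/t$ in \eqref{eq:Nbar}.

\begin{table}[ht]
\centering
\caption{Profiles, and iteration counts as $\delta\to\infty$ with $\varepsilon$
fixed.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Divergence & $\Phi(\rho)$ & $\overline N_\varphi(\delta,\varepsilon)\sim$\\
\midrule
$\LD(P,S)$ & $-\log(1-\rho^2)$ & $\delta/\log\delta$\\
$\LD(S,P)$ & $\log(1+\rho^2)$ & $\delta/\log2$\\
$\LD(P,S)+\LD(S,P)$ & $2\sqrt{(1+\rho^2)/(1-\rho^2)}-2$ & $(\delta^2L/4)^{1/3}$\\
$\|\log(P^{-1/2}SP^{-1/2})\|_F^2$ & $2\sum_{j\ge1}\rho^{2j}/j^2$ & $3\delta/\pi^2$\\
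$\LD(P,S)$, with $P\preceq S$ & $-2\log(1-\rho)-2\rho/(1+\rho)$
& $\delta/(2\log\delta)$\\
$\Tr(P^{-1}S)-n$, with $P\preceq S$ & $2\rho/(1-\rho)^2$ & $(\delta L^2/2)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

The second row has the growth found by Kaporin \cite{Kap}, and the last row
supplies the constant for the cube root law of Spielman and Woo \cite{SW}. The
first two rows differ because a step with $\rho$ close to $1$ costs at most
$\log2$ in $\LD(S,P)$, whereas its cost in $\LD(P,S)$ is unbounded. For the same
large value of $\delta$, the divergence minimised in \cite{BA} is therefore the
stronger certificate. The third row shows that controlling both orders gives a
further polynomial gain.

\section{Exact Bounds for the Log Determinant Divergence}\label{sec:exact}

In this section, we find the worst case exactly for the first two rows of Table
\ref{tab}. We do so by expressing both divergences through the convergence history
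of a single run. Suppose that PCG terminates at step $d$, and for $0\le j<d$ put
\[
E_j=\|x-x_j\|_S^2,\qquad w_j=E_j-E_{j+1},\qquad s_j=\|b-Sx_j\|_{P^{-1}}^2,
\]
with $E_d=0$. Let $h(a)=a-1-\log a\ge0$. Also put $a_0=s_0/w_0$ and
$a_j=s_j/w_j+s_j/w_{j-1}$ for $j\ge1$.

\begin{lemma}[Sum rules]\label{lem:sum}
We have
\begin{align}
\LD(P,S)&\ge\sum_{j=0}^{d-1}h(E_j/s_j)-\sum_{j=0}^{d-1}\log(1-E_{j+1}/E_j),
\label{eq:sum1}\\
\LD(S,P)&\ge\sum_{j=0}^{d-1}h(a_j)+\sum_{j=1}^{d-1}\log(1+w_j/w_{j-1}),
\label{eq:sum2}
\end{align}
with equality if $d=n$. Any two positive sequences $(w_j)$ and $(s_j)$ of length
$d$ occur for some problem with $n=d$.
\end{lemma}
\begin{proof}
By a congruence and a shift, we may assume $P=I$ and $x_0=0$. The Krylov space
generated by $b$ is invariant and has dimension $d$. In the Lanczos basis, with
suitable signs, $b=\sqrt{s_0}\,e_0$ and $S$ acts on this space as a real
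tridiagonal matrix $T$ with negative off-diagonal entries. Write $T=CC^*$, where
$C$ is lower bidiagonal with positive diagonal. The vector $y=C^{-1}b$ has
positive entries. As in Proposition \ref{prop:model},
\[
C^*(x-x_j)=(0,\ldots,0,y_j,\ldots,y_{d-1})^\top .
\]
Thus $w_j=y_j^2$. Since $(Cy)_i=0$ for $i\ge1$, the residual is
$T(x-x_j)=C_{jj}y_j\,e_j$, and
\begin{equation}\label{eq:C}
C_{jj}=\sqrt{s_j/w_j},\qquad C_{j+1,j}=-\sqrt{s_{j+1}/w_j}.
\end{equation}
Consequently,
\[
T_{jj}=a_j,\qquad(T^{-1})_{jj}=E_j/s_j,\qquad\det T=\prod_j s_j/w_j .
\]
Substitution shows that the right-hand sides of \eqref{eq:sum1} and
\eqref{eq:sum2} equal $\LD(I,T)$ and $\LD(T,I)$. The remaining $n-d$ eigenvalues
of $S$ contribute nonnegative terms. Conversely, given the two sequences, define
$C$ by \eqref{eq:C} and take $S=CC^*$ and $b=\sqrt{s_0}\,e_0$. Then
$y_j=\sqrt{w_j}$, and the computation above returns the given sequences.
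\end{proof}

Let $U_j$ denote the Chebyshev polynomials of the second kind, so that $U_{-1}=0$,
$U_0=1$ and $U_{j+1}(\zeta)=2\zeta U_j(\zeta)-U_{j-1}(\zeta)$.

\begin{theorem}[Exact worst-case errors]\label{thm:exact}
Let $k\ge1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] The maximum of $\Err_k$ subject to $\LD(P,S)\le\delta$ is
\[
\bigl(1-e^{-\delta/k}\bigr)^{k/2}.
\]
\item[(b)] The maximum of $\Err_k$ subject to $\LD(S,P)\le\delta$ is
$1/U_k(\zeta)$, where $\zeta$ is the unique solution of
\[
\frac{(2\zeta)^{k+1}}{U_{k+1}(\zeta)}=e^\delta,\qquad\zeta>\cos\frac\pi{k+2}.
\]
\end{enumerate}
Both maxima are attained with $n=k+1$.
\end{theorem}
\begin{proof}
We may assume $d>k$, since otherwise $\Err_k=0$.

For (a), put $\beta_j=-\log(1-E_{j+1}/E_j)$. By \eqref{eq:sum1},
$\sum_{j<k}\beta_j\le\delta$. The function $\beta\mapsto\log(1-e^{-\beta})$ is
increasing and concave, so
\[
\log\Err_k^2=\sum_{j<k}\log(1-e^{-\beta_j})\le k\log(1-e^{-\delta/k}).
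\]
Equality holds for $n=d=k+1$ and $E_j=s_j=(1-e^{-\delta/k})^j$, $0\le j\le k$.
Such a problem exists by Lemma \ref{lem:sum}.

For (b), note that $(2\zeta)^{k+1}/U_{k+1}(\zeta)$ is the product of
$(1-z^2/\zeta^2)^{-1}$ over the positive zeros $z$ of $U_{k+1}$. It decreases from
$\infty$ to $1$ on the stated range, so $\zeta$ is well defined. We write
$U_j=U_j(\zeta)$, which is positive for $0\le j\le k+1$.

Expanding the product and keeping only some of its terms gives
\[
\prod_{j=k}^{d-1}\Bigl(1+\frac{w_j}{w_{j-1}}\Bigr)
\ge1+\sum_{j=k}^{d-1}\frac{w_j}{w_{k-1}}=1+\frac{E_k}{w_{k-1}} .
\]
Let $v=(v_0,\ldots,v_k)=(w_0,\ldots,w_{k-1},E_k)$. Then \eqref{eq:sum2} and the
definition of $\Err_k$ give
\[
F(v):=\sum_{j=1}^k\log\Bigl(1+\frac{v_j}{v_{j-1}}\Bigr)\le\delta,
\qquad
R(v):=\log\frac{v_0+\cdots+v_k}{v_k}=-\log\Err_k^2 .
\]
Both $F$ and $R$ are convex functions of the variables
$\tau_j=\log(v_j/v_{j-1})$, $j=1,\ldots,k$, being built from logarithms of sums of
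exponentials. Their derivatives are
\[
\frac{\partial F}{\partial\tau_j}=\frac{v_j}{v_{j-1}+v_j},\qquad
\frac{\partial R}{\partial\tau_j}=-\frac{v_0+\cdots+v_{j-1}}{v_0+\cdots+v_k}.
\]
Now take $v_j^\star=1/(U_jU_{j+1})$. The identity $U_j^2-U_{j-1}U_{j+1}=1$ and the
recurrence give
\[
v_0^\star+\cdots+v_j^\star=\frac{U_j}{U_{j+1}},\qquad
1+\frac{v_j^\star}{v_{j-1}^\star}=\frac{2\zeta U_j}{U_{j+1}},\qquad
\frac{v_j^\star}{v_{j-1}^\star+v_j^\star}=\frac{U_{j-1}}{2\zeta U_j}.
\]
Hence $F(v^\star)=\delta$ and $R(v^\star)=\log U_k^2$. Moreover, $v^\star$ is a
stationary point of the convex function $F+\chi R$, where
$\chi=U_k/(2\zeta U_{k+1})>0$. It is therefore a global minimiser, and
\[
\chi\bigl(R(v)-R(v^\star)\bigr)\ge F(v^\star)-F(v)\ge0 .
\]
This says that $\Err_k\le1/U_k$. For equality, take $n=d=k+1$ and $w=v^\star$ in
Lemma \ref{lem:sum}, and choose $s_j$ so that every $a_j$ equals $1$.
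\end{proof}

\begin{remark}
By \eqref{eq:C}, the extremal matrix in (b) is the tridiagonal Toeplitz matrix
with unit diagonal and off-diagonal entries $-1/(2\zeta)$, and $b$ is a multiple
of $e_0$. The PCG iterates do not change when $P$ is rescaled, so (b) also holds
with $\delta=\log K$. The extremal matrix has trace $n$, and hence $K=e^\delta$.
Thus (b) is the best possible energy norm bound in terms of Kaporin's condition
number. The iteration counts quoted in the introduction are obtained by evaluating
(a) and (b).
\end{remark}

\section{Low-rank and Randomised Preconditioners}\label{sec:rand}

We now return to $S=Q(I+G)Q^*$. The preconditioner \eqref{eq:scaled} satisfies
$\widehat S_r\preceq S$, and its divergence is
\[
\delta_r=\LD(\widehat S_r,S)=\sum_{i>r}f(\lambda_i(G)),\qquad
f(a)=\log(1+a)-\frac a{1+a}.
\]
Let $\Phi_+$ and $\overline N_+$ refer to the fifth row of Table \ref{tab}. By
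Theorem \ref{thm:count}, PCG with $\widehat S_r$ needs at most
$1+\overline N_+(\delta_r,\varepsilon)$ iterations. The lower bound of that
theorem also applies to $\widehat S_r$ itself. Indeed, its example satisfies
$cM\succeq I$ in this case, and the choice $Q=I$, $G=\diag(aI_r,\,cM-I)$ with $a$
large gives $\widehat S_r^{-1}S=\diag(I_r,\,cM)$.

In practice, $G_r$ is replaced by a randomised approximation. Assume that $G$ is
real. Let $\Omega\in\mathbb R^{n\times(r+p)}$ be standard Gaussian with $p\ge2$,
and let $\Theta$ be an orthonormal basis of the range of $G\Omega$. The scaled
Nystr\"om preconditioner of \cite{BA} is
\begin{equation}\label{eq:nys}
P=Q(I+\widetilde G)Q^*,\qquad
\widetilde G=G\Theta(\Theta^*G\Theta)^+\Theta^*G .
\end{equation}
The relative error estimate in \cite{BA} concerns the randomised SVD, and its
constant depends on the spectrum of $G$. For \eqref{eq:nys} there is no such
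dependence.

\begin{proposition}\label{prop:nys}
The preconditioner \eqref{eq:nys} satisfies $P\preceq S$ and
\[
\mathbb E\,\LD(P,S)\le\Bigl(1+\frac r{p-1}\Bigr)\delta_r .
\]
\end{proposition}
\begin{proof}
Let $\Pi=I-\Theta\Theta^*$. We have $0\preceq\widetilde G\preceq G$ and
$(G-\widetilde G)\Theta=0$. Hence $P\preceq S$ and
$G-\widetilde G\preceq\Pi G\Pi$. Since $(I+\widetilde G)^{-1/2}$ is a contraction,
\[
0\le\lambda_i(P^{-1}S)-1\le\lambda_i(G-\widetilde G)\le\sigma_i(\Pi G).
\]
Write $G=Z_1\Lambda_1Z_1^*+Z_2\Lambda_2Z_2^*$, where $[Z_1\ Z_2]$ is orthogonal
and $\Lambda_1$ holds the $r$ largest eigenvalues. The matrices
$\Omega_i=Z_i^*\Omega$ are independent and Gaussian, and
$\Omega_1\Omega_1^+=I$ almost surely. From $\Pi G\Omega=0$ we obtain
\[
\Pi G=\Pi G(I-\Omega\Omega_1^+Z_1^*)
=\Pi Z_2\Lambda_2(Z_2^*-\Omega_2\Omega_1^+Z_1^*).
\]
Thus $\Pi G$ has rank at most $n-r$, and $\sigma_i(\Pi G)^2\le\lambda_i(Y)$ for
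$i\le n-r$, where
\[
Y=\Lambda_2\bigl(I+\Omega_2\Omega_1^+(\Omega_1^+)^*\Omega_2^*\bigr)\Lambda_2 .
\]
By \cite[Proposition 10.2]{HMT}, $\mathbb E\|\Omega_1^+\|_F^2=r/(p-1)$, so
$\mathbb EY=(1+r/(p-1))\Lambda_2^2$. The function $g(a)=f(\sqrt a)$ has $g(0)=0$
and $g'(a)=\frac12(1+\sqrt a)^{-2}$. It is therefore increasing and concave, and
$Y\mapsto\Tr g(Y)$ is concave. Jensen's inequality gives
\[
\mathbb E\,\LD(P,S)\le\mathbb E\Tr g(Y)\le\Tr g(\mathbb EY)
\le\Bigl(1+\frac r{p-1}\Bigr)\Tr g(\Lambda_2^2),
\]
and $\Tr g(\Lambda_2^2)=\delta_r$.
\end{proof}

\begin{corollary}\label{cor:nys}
Let $0<\varepsilon\le1/2$, and let $N$ be the number of PCG iterations that
\eqref{eq:nys} needs to reach $\Err_N\le\varepsilon$ for all right-hand sides.
Then
\[
\mathbb EN\le1+\overline N_+\Bigl(\Bigl(1+\frac r{p-1}\Bigr)\delta_r,\
\varepsilon\Bigr).
\]
\end{corollary}
\begin{proof}
Put $\Psi(t)=t\,\Phi_+(e^{-L/t})$ and $\Psi(0)=0$. Theorem \ref{thm:main} gives
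$\Psi(N-1)\le\LD(P,S)$. The function
\[
\rho\,\Phi_+'(\rho)=\frac{2\rho^2(3+\rho)}{(1-\rho)(1+\rho)^2}
\]
is increasing, so $\eta\mapsto\Phi_+(e^{-\eta})$ is convex. Its perspective $\Psi$
is then convex as well. Hence $\Psi(\mathbb EN-1)\le\mathbb E\,\LD(P,S)$, and we
apply Proposition \ref{prop:nys}.
\end{proof}

The main guarantee of \cite{FTU} for Nystr\"om preconditioning asks for a sketch
at least as large as the effective dimension, in order to bound the condition
number. Corollary \ref{cor:nys} places no such requirement on the sketch.

\section{Summary \& Outlook}\label{sec:summary}

We have shown that one principle governs what a divergence can say about PCG. For
every admissible divergence, an arcsine spectrum is essentially the worst case,
and the iteration count is read off from a scalar profile. For the log determinant
divergence we obtained the worst-case error exactly, in both orders. This gives a
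quantitative meaning to the objective minimised in \cite{BA}, and the guarantee
carries over to its randomised Nystr\"om approximation.

Our results concern the worst case for a given divergence. A large divergence does
not imply slow convergence, since the eigenvalues may be clustered, and we have
not tested numerically how close typical problems come to the bounds. We have also
assumed exact arithmetic. Rounding errors make PCG behave as if eigenvalues were
replicated \cite{Gre}, and it would be useful to know which profiles survive this.
Finally, it remains open whether other rows of Table \ref{tab} admit exact
formulas like those of Theorem \ref{thm:exact}.

\end{document}
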